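# A Direct Convergence Proof for Relaxed Fejér-monotone Methods with Zero-normal Kernels

Claude

*Autonomous unpublished manuscript*

**Summary.** *Let $M$ be a nonempty closed subset of a closed convex set $Q$ in a Hilbert space. Schott proved that the method*

$$x_{k+1}\in T(x_k-\Lambda_k t(x_k)),\qquad x_0\in Q,$$

*converges strongly to a point of $M$, with two error estimates. Here $T$ is $M$-Fejér-monotone, $t$ is an $M$-Fejér-kernel that is Fejér-zero-normal on a set $Q'$ containing the iterates, and the sets $\Lambda_k\subseteq[0,2]$ satisfy a divergence condition. We give a short proof from the definitions. It uses no subsequences, no convexity of $M$ and no auxiliary convergence theorem. The theorem also asserts that $M$ is convex and equals the zero set of $t$. We prove this for $Q'=Q$, and show that for smaller $Q'$ it needs an additional condition, which we determine.*

**Mathematics Subject Classification:** 65J15, 47J25, 90C25

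## 1 Introduction

The main result of Schott's paper [9] is its Theorem 7.2, a strong convergence theorem for set-valued Fejér methods with relaxation. The proof there has several stages. First the solution set $M$ is shown to be convex. Then single-valued operators are selected, so that the general Theorem 6.4 of [9] applies, and its regularity hypothesis is verified along a subsequence. That theorem rests in turn on two lemmas of [8] and on a convergence criterion for Fejér-monotone sequences [9, Lemma 2.3], which is stated without proof.

Results of this kind have a long history, going back to Gubin, Poljak and Raik [4], Petryshyn and Williamson [7], and Senter and Dotson [10]. The usual argument today shows that the residuals tend to zero, deduces from regularity that $\rho(x_k,M)\to0$, and then invokes Theorem 2.16 of Bauschke and Borwein [1] (see [3], [6]). The closest argument that we know is that of Kohlenbach, López-Acedo and Nicolae [5, Theorem 4.1]. It treats a sequence that is Fejér-monotone with respect to the zero set of a function. Its inputs are a modulus of regularity on a ball and a bound on the index at which an approximate zero occurs.

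The proof below rests on three observations.

1. It is enough to show that two infima vanish, that of the residuals and that of the distances to $M$. The first infimum can be inserted directly into the descent inequality. No limits of residuals, subsequences or index bounds are needed.
2. The two error estimates can be proved first, with a later iterate in place of the limit. In this form they imply both that the limit exists and that it belongs to $M$. No separate convergence criterion is needed.
3. Convergence does not depend on $M$ being convex or being a zero set. This independence matters, because both properties can fail under the hypotheses printed in [9] (Example 3.4).

The ingredients are not new. The descent inequality is Lemma 6.2 of [9] and is standard for relaxed cutters [3, Fact 2.5]. The estimate with the factor 2 is classical ([4], [1]), and its derivation by passing to the limit in the Fejér inequality appears, for example, in [2, Lemma 2.2]. That one good iterate for each accuracy suffices is the idea of [5]. Our simplification consists in omitting steps, and we claim no new convergence principle. Compared with [9], all intermediate results disappear. Compared with a proof assembled from [3] and [5], the saving is modest: the auxiliary function, the modulus, the index bound and a separate derivation of the error estimates.

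## 2 Fejér-kernels and zero-normal mappings

We recall the notions of [9] that occur in the theorem. Let $H$ be a real Hilbert space, $Q\subseteq H$ closed and convex, and $\emptyset\ne M\subseteq Q$. We write $\mathbb P(X)$ for the system of nonempty subsets of $X$, and $\rho(y,M)=\inf_{p\in M}\|y-p\|$.

**Definition 2.1.** A sequence $(y_k)$ is *$M$-Fejér-monotone* if
$$\|y_{k+1}-p\|\le\|y_k-p\|\qquad\forall k,\ \forall p\in M.$$
A mapping $T:D\to\mathbb P(Q)$, where $Q\subseteq D\subseteq H$, is *$M$-Fejér-monotone* if
$$\|z-p\|\le\|y-p\|\qquad\forall p\in M,\ \forall y\in D,\ \forall z\in T(y).$$

**Definition 2.2.** For $t:Q\to\mathbb P(H)$ put
$$K(t)=\{x\in Q:\ (v,y-x)\ge\|v\|^2\quad\forall y\in Q,\ \forall v\in t(y)\},\tag{2.1}$$
$$L_+(t)=\{x\in Q:\ t(x)=\{0\}\},\qquad L_-(t)=\{x\in Q:\ 0\in t(x)\}.$$
The mapping $t$ is an *$M$-Fejér-kernel* if $M\subseteq K(t)$.

**Definition 2.3.** The mapping $t$ is *$M$-Fejér-zero-normal on* $Q'\subseteq Q$ if for every $M$-Fejér-monotone sequence $(y_k)$ in $Q'$ and every $\delta>0$ there is an $\varepsilon>0$ such that, for all $k$,
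$$v\in t(y_k),\ \|v\|\le\varepsilon\quad\Longrightarrow\quad\rho(y_k,M)\le\delta .$$

In particular, for such a sequence and any $v_k\in t(y_k)$,
$$\inf_k\|v_k\|=0\quad\Longrightarrow\quad\inf_k\rho(y_k,M)=0.\tag{2.2}$$

**Remark 2.4.** In [9] the inequality in (2.1) is written as $\|v-\frac12(y-x)\|\le\frac12\|y-x\|$. Squaring shows that the two forms agree. The conclusion in Definition 2.3 is written there as $y_k\in M+\{u:\|u\|\le\delta\}$, which gives the same notion because $\delta$ is arbitrary. The domain of $T$ is $D=Q$ in Section 7 of [9] and $D=H$ in its Section 6. We allow both.

## 3 Strong convergence of the relaxed method

Let $T:D\to\mathbb P(Q)$ and $t:Q\to\mathbb P(H)$ be given. For nonempty sets $\Lambda_k\subseteq\mathbb R$ put
$$\underline\lambda_k=\inf\{\lambda,\,2-\lambda:\ \lambda\in\Lambda_k\}.$$

**Method 3.1:** $\quad x_0\in Q,\quad x_{k+1}\in T(x_k-\lambda_kv_k),\quad\lambda_k\in\Lambda_k,\quad v_k\in t(x_k).$

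As in [9], the steps are understood to be defined, that is, $x_k-\lambda_kv_k\in D$.

**Theorem 3.2** (cf. [9, Theorem 7.2]). *Suppose that Method 3.1 satisfies the following conditions:*

(C1) $M$ *is a nonempty closed subset of* $Q$,

(C2) $T$ *is $M$-Fejér-monotone,*

(C3) $t$ *is an $M$-Fejér-kernel,*

(C4) $t$ *is $M$-Fejér-zero-normal on a set* $Q'\subseteq Q$ *containing all* $x_k$,

(C5) $\underline\lambda_k\in[0,1]$ *for all $k$, and* $\sum_k\underline\lambda_k=\infty$.

*Then the following statements hold.*

1) *If $Q'=Q$, or more generally if $L_-(t)\subseteq Q'\cup M$, then $M=K(t)=L_+(t)=L_-(t)$, and this set is convex.*

2) *For any $Q'$ as in* (C4), *the sequence $(x_k)$ converges strongly to a point $x'\in M$, and for all $k$*
$$\|x'-p\|\le\|x_k-p\|\quad\forall p\in M,\qquad\|x'-x_k\|\le2\rho(x_k,M).\tag{3.1}$$
*In particular, $\|P_Mx_k-x'\|\le\rho(x_k,M)$ whenever $P_Mx_k$ is a point of $M$ nearest to $x_k$.*

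**Proof.** 1) The set $K(t)$ is convex, since (2.1) imposes affine inequalities on $x\in Q$. Taking $y=x$ in (2.1) gives $K(t)\subseteq L_+(t)$, so
$$M\subseteq K(t)\subseteq L_+(t)\subseteq L_-(t).$$
For $x\in L_-(t)\cap Q'$, apply (2.2) with $y_k=x$ and $v_k=0$. This gives $\rho(x,M)=0$, hence $x\in M$. Thus $L_-(t)\subseteq M$.

2) Put $\eta=\inf_k\|v_k\|$. The numbers $\lambda_k$ and $2-\lambda_k$ are both at least $\underline\lambda_k\ge0$, and one of them is at least 1. Hence (C2) and (C3) give, for every $p\in M$,
$$\begin{aligned}\|x_{k+1}-p\|^2&\le\|x_k-p\|^2-2\lambda_k(v_k,x_k-p)+\lambda_k^2\|v_k\|^2\\&\le\|x_k-p\|^2-\lambda_k(2-\lambda_k)\|v_k\|^2\\&\le\|x_k-p\|^2-\underline\lambda_k\,\eta^2 .\end{aligned}\tag{3.2}$$
So $(x_k)$ is $M$-Fejér-monotone, and summation yields $\eta^2\sum_{k<n}\underline\lambda_k\le\|x_0-p\|^2$ for all $n$. By (C5) we get $\eta=0$, and then $\inf_k\rho(x_k,M)=0$ by (2.2).

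For $j\ge k$ we have
$$\|x_j-p\|\le\|x_k-p\|\quad\forall p\in M,\qquad\|x_j-x_k\|\le2\rho(x_k,M),\tag{3.3}$$
where the second inequality follows from the first by the triangle inequality through $p$. Since $\inf_k\rho(x_k,M)=0$, the second inequality shows that $(x_j)$ is a Cauchy sequence. Let $x'$ be its limit. As $j\to\infty$, (3.3) becomes (3.1). The first part of (3.1) gives $\rho(x',M)\le\inf_k\rho(x_k,M)=0$, so $x'\in M$. For $p=P_Mx_k$ it is the last assertion. ■

**Remarks 3.3.**

1. The hypotheses (C1)–(C5) are those of [9, Theorem 7.2], and statement 2) contains the whole convergence assertion of that theorem. Statement 1) is printed there without the condition $L_-(t)\subseteq Q'\cup M$. This condition is a consequence of the conclusion $M=L_-(t)$. Theorem 3.2 therefore yields the printed assertion in every case in which it is true.

2. The same lines prove Theorem 6.4 of [9]. There $T$ may vary with $k$, and the kernel inequality is assumed only for the pairs $(x_k,v_k)$. The parameters satisfy $\lambda_k\in[0,2]$ and $\sum_k\lambda_k(2-\lambda_k)=\infty$, and (C4) is replaced by
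$$\liminf_k\|v_k\|=0\quad\Longrightarrow\quad\liminf_k\rho(x_k,M)=0 .$$
The second inequality of (3.2) still holds. Summing it from an arbitrary index $n$ gives $\inf_{k\ge n}\|v_k\|=0$, so $\inf_k\rho(x_k,M)=0$. The last paragraph of the proof then applies unchanged.

Finally we show that (C1)–(C5) do not imply the additional condition in statement 1).

**Example 3.4.** Let $H=Q=D=\mathbb R$, $M=\{-1,1\}$ and $Q'=\{y:|y|\ge1\}$. Let $T$ be the identity, $\Lambda_k=\{\frac12\}$, $x_0=2$, and
$$t(y)=\operatorname{sign}(y)\max(|y|-1,\,0).$$
Then $x_k=1+2^{-k}\in Q'$, and (C1), (C2) and (C5) are clear. For $y>1$ and $p=\pm1$ we have $y-p\ge t(y)>0$. The case $y<-1$ is symmetric and $t$ vanishes elsewhere, so (C3) holds. On $Q'$ we have $|t(y)|=\rho(y,M)$, which gives (C4) with $\varepsilon=\delta$.

Nevertheless $M$ is not convex, and $L_-(t)=[-1,1]\ne M$. The reason is that (C4) says nothing about zeros of $t$ outside $Q'$. The iterates converge to $1\in M$, as statement 2) requires.
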